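\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}

\title{A short proof of slow approximation rates\\ for U-statistics and V-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Orbanz \cite{HO} showed that, for data with $\nu\in(2,3]$ moments, the Kolmogorov distance from a degree-two U- or V-statistic to the corresponding quadratic form of Gaussians can be $\Theta(n^{-(\nu-2)/(4\nu)})$. We prove their theorem by three elementary estimates. The data are chosen so that the V-statistic is bounded below while its Gaussian counterpart is not, which gives the lower bound. The upper bound and the passage to the U-statistic both follow from the H\"older continuity of the chi-squared distribution function.
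\end{abstract}

\section{Introduction}

Given symmetric kernels $k_u,k_v:\R^{d(n)}\times\R^{d(n)}\to\R$ and i.i.d.\ vectors $X=(X_i)_{i\le n}$ in $\R^{d(n)}$, the associated U- and V-statistics are
\[
u_n(X)\coloneqq\frac{1}{n(n-1)}\sum_{i\ne j}k_u(X_i,X_j)
\qquad\text{and}\qquad
v_n(X)\coloneqq\frac1{n^2}\sum_{i,j}k_v(X_i,X_j)\;.
\]
The dimension, the kernels and the law of the data may all change with $n$. We ask how well these statistics are approximated by quadratic forms of Gaussians in the Kolmogorov distance
\[
\Delta(A,B)\coloneqq\sup_{t\in\R}\big|\P(A\le t)-\P(B\le t)\big|\;.
\]

For a fixed law and kernel, the limit theory is classical \cite{Serfling}. If the kernel is also degenerate and has a finite third moment and $r$ non-zero eigenvalues, Liu, Liu, Shao, Shi and Xu \cite{LLSSX} recently showed that the sharp rate for the U-statistic is $n^{-\min\{r,3\}/6}$. Their constants depend on the law and the kernel. The finite-sample bounds of Yanushkevichiene \cite{Yan} and of Huang, Liu, Duncan and Gandy \cite{HLDG} have the slower orders $n^{-1/12}$ and $n^{-1/14}$, respectively. Huang and Orbanz proved that the rate $n^{-1/12}$ does occur when the law varies with $n$. This is the case $\nu=3$ of the following result \cite[Theorem 1]{HO}, which we state with the scale and the moment bound made explicit.

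\begin{theorem}\label{thm:main}
Let $\nu\in(2,3]$ and $\sigma_n=n^{-\frac{\nu-2}{2\nu}}$. Let $\xi\sim\cN(0,1)$, and let $\chi_1^2$ be an independent chi-squared variable with one degree of freedom. There are absolute constants $c,C,M>0$ and $N\in\N$ with the following property. For all $n>N$ and $d(n)\in\N$, there exist i.i.d.\ vectors $X_i$ in $\R^{d(n)}$ with $\E\|X_1\|^\nu\le M$, and symmetric kernels $k_u$ and $k_v$, such that
\begin{align*}
c\,n^{-\frac{\nu-2}{4\nu}}&\;\le\;\Delta\big(\sqrt{n(n-1)}\,u_n(X)\,,\;\sigma_n\xi+\chi_1^2-1\big)\;\le\;C\,n^{-\frac{\nu-2}{4\nu}}\;,\\
c\,n^{-\frac{\nu-2}{4\nu}}&\;\le\;\Delta\big(n\,v_n(X)\,,\;\sigma_n\xi+\chi_1^2\big)\;\le\;C\,n^{-\frac{\nu-2}{4\nu}}\;.
\end{align*}
\end{theorem}

\begin{remark}
(i) The proof gives $c=1/300$ and $C=2$, and no constant depends on $\nu$. (ii) The $\nu$-th moments of the kernels are also bounded uniformly in $n$. (iii) As in \cite{HO}, $n\,v_n(X)$ is a quadratic polynomial of i.i.d.\ vectors in $\R^2$. Replacing these vectors by Gaussians with the same mean and covariance gives exactly the law of $\sigma_n\xi+\chi_1^2$.
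\end{remark}

The only earlier proof we know is the original one. It takes its lower bound from Huang, Austern and Orbanz \cite{HAO}, who adapt an example of Senatov \cite{Senatov}. Its upper bound integrates an Edgeworth-type expansion and a non-uniform normal approximation bound, both from \cite{HAO}. It then reaches the U-statistic through variance domination and the Carbery--Wright inequality \cite{CW}.

We keep the design of the example in \cite{HO,HAO}: a squared Gaussian is perturbed by an independent sum of size $\sigma_n$ that contains rare, asymmetric jumps. Our change is to let the jumps go only upwards and to remove the Gaussian noise from the sum. The sum is then never below $-\sigma_n$, and the lower bound can be read off at $t=-\sigma_n$. We also observe that the upper bound needs nothing about the sum beyond its second moment. No normal approximation is therefore required, and no result of \cite{HO,HAO,CW} is used. The only outside input is the joint law of the mean and variance of a normal sample.

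Section~\ref{sec:construction} gives the example, and Section~\ref{sec:smoothing} states the one lemma we need. The proofs are in Section~\ref{sec:proofs}. Its last subsection is not needed for Theorem~\ref{thm:main}. It shows that the same lemma also gives both rates for the unmodified example of \cite{HO}.

\section{Construction of the data and the kernels}\label{sec:construction}

Let $n\ge2$. Take mutually independent variables $\xi,\eta_1,\dots,\eta_n\sim\cN(0,1)$ and $\zeta_1,\dots,\zeta_n$, where
\[
\zeta_i=\begin{cases}\sqrt n&\text{with probability }1/(n+1)\;,\\ -1/\sqrt n&\text{with probability }n/(n+1)\;.\end{cases}
\]
Then $\E\zeta_i=0$ and $\E\zeta_i^2=1$. Set $Y_i=(Y_{i1},Y_{i2})\coloneqq(\sigma_n\zeta_i,\eta_i)$. The scale $\sigma_n$ is chosen so that
\[
\E|Y_{i1}|^\nu\;\le\;\sigma_n^\nu\,n^{(\nu-2)/2}\,\E\zeta_i^2\;=\;1\;.
\]
The tails become heavy as $n$ grows, since $\E|Y_{i1}|^q\ge n^{q/\nu}/(n+1)\to\infty$ for each $q>\nu$.

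If $d(n)\ge2$, let $X_i$ be $Y_i$ padded with zeros. If $d(n)=1$, let $X_i\coloneqq Y_{i1}e^{Y_{i2}}$; then the sign of $X_i$ determines $Y_{i1}$, and $Y_{i2}=\log(X_i/Y_{i1})$. In both cases $\E\|X_i\|^\nu$ is bounded by an absolute constant, and $Y_i=\phi(X_i)$ for a measurable map $\phi=(\phi_1,\phi_2):\R^{d(n)}\to\R^2$. We use the V-statistic kernel of \cite{HO} and a multiple of it:
\[
k_v(x,x')\coloneqq\frac{\phi_1(x)+\phi_1(x')}{2\sqrt n}+\phi_2(x)\phi_2(x')\;,
\qquad
k_u\coloneqq\sqrt{\frac n{n-1}}\;k_v\;.
\]
To evaluate the statistics, write $\bar\eta\coloneqq n^{-1}\sum_i\eta_i$ and
\[
L\coloneqq\frac1{\sqrt n}\sum_{i=1}^nY_{i1}\;,\qquad
G\coloneqq\sqrt n\,\bar\eta\;,\qquad
S^2\coloneqq\frac1{n-1}\sum_{i=1}^n(\eta_i-\bar\eta)^2\;.
\]
Since $\sum_{i,j}\eta_i\eta_j=nG^2$ and $\sum_i\eta_i^2=G^2+(n-1)S^2$, we have
\begin{equation}\label{eq:repr}
\begin{aligned}
V&\coloneqq n\,v_n(X)=\frac1n\sum_{i,j}k_v(X_i,X_j)=L+G^2\;,\\
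U&\coloneqq\sqrt{n(n-1)}\,u_n(X)=\frac1{n-1}\sum_{i\ne j}k_v(X_i,X_j)=L+G^2-S^2\;.
\end{aligned}
\end{equation}
All we need to know about the law of $L$ is that
\begin{equation}\label{eq:L}
\E L^2=\sigma_n^2\qquad\text{and}\qquad L\ge-\sigma_n\;,
\end{equation}
where the inequality holds because every $\zeta_i\ge-1/\sqrt n$. The other two terms are described by a textbook result.

\begin{fact}[{\cite[Theorem 5.3.1]{CB}}]\label{fact:student}
The variables $G\sim\cN(0,1)$ and $S^2$ are independent, and $(n-1)S^2$ is chi-squared with $n-1$ degrees of freedom. In particular, $\E(S^2-1)^2=2/(n-1)$.
\end{fact}

It follows that $\xi$, $L$, $G$ and $S^2$ are mutually independent.

\section{Smoothing by a chi-squared variable}\label{sec:smoothing}

The law of $G^2$ gives mass at most $\sqrt\epsilon$ to any interval of length $\epsilon$, and this order is attained at the origin. That is why a perturbation of size $\sigma_n$ produces an error of size $\sqrt{\sigma_n}=n^{-\frac{\nu-2}{4\nu}}$.

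\begin{lemma}\label{lem:smooth}
Let $G\sim\cN(0,1)$ and $F(x)\coloneqq\P(G^2\le x)$.
\begin{enumerate}
\item[\rm(i)] $F(x)\ge\sqrt x/3$ for $x\in[0,1]$, and $|F(x)-F(y)|\le|x-y|^{1/2}$ for all $x,y\in\R$.
\item[\rm(ii)] If a pair $(A,B)$ of real random variables is independent of $G$, then
\[
\Delta(A+G^2,\,B+G^2)\;\le\;\big(\E(A-B)^2\big)^{1/4}\;.
\]
\end{enumerate}
\end{lemma}

\begin{remark}
The lemma is standard, and related steps appear in recent work. Liu et al.\ \cite[(3.39)]{LLSSX} use this H\"older bound to control the diagonal of a rank-one kernel. Their lower bound for fixed laws \cite[Section 4.2.1]{LLSSX} also compares supports, with the roles reversed: there the Gaussian limit is bounded below, and the statistic must be shown to cross that bound. Choudhary and Kuchibhotla \cite[Section 2.1]{CK} split a U-statistic into sample means and sample variances as in \eqref{eq:repr}, and use Fact~\ref{fact:student} to bound concentration functions.
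\end{remark}

\section{Proofs}\label{sec:proofs}

We write $x_+\coloneqq\max\{x,0\}$ and $W\coloneqq\sigma_n\xi+G^2$. Then $W$ has the law of $\sigma_n\xi+\chi_1^2$, and the two distances in Theorem~\ref{thm:main} are $\Delta(U+1,W)$ and $\Delta(V,W)$.

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Upper bound for $V$.} By \eqref{eq:repr}, \eqref{eq:L} and Lemma~\ref{lem:smooth}(ii),
\begin{equation}\label{eq:upper}
\Delta(V,W)\;\le\;\big(\E(L-\sigma_n\xi)^2\big)^{1/4}\;=\;2^{1/4}\sqrt{\sigma_n}\;.
\end{equation}

\noindent\emph{Lower bound for $V$.} Since $L\ge-\sigma_n$ and $G^2>0$ almost surely, $\P(V\le-\sigma_n)=0$. By Lemma~\ref{lem:smooth}(i) and $\P(\xi\le-2)>1/50$,
\begin{equation}\label{eq:lower}
\Delta(V,W)\;\ge\;\P(W\le-\sigma_n)\;\ge\;\P(\xi\le-2)\,\P(G^2\le\sigma_n)\;\ge\;\frac{\sqrt{\sigma_n}}{150}\;.
\end{equation}

\noindent\emph{From $V$ to $U$.} By Fact~\ref{fact:student}, Lemma~\ref{lem:smooth}(ii) applies with $A=L+1-S^2$ and $B=L$, and gives
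\begin{equation}\label{eq:transfer}
\big|\Delta(U+1,W)-\Delta(V,W)\big|\;\le\;\Delta(U+1,V)\;\le\;\Big(\frac2{n-1}\Big)^{1/4}\;.
\end{equation}
As $\sqrt{\sigma_n}=n^{-\frac{\nu-2}{4\nu}}\ge n^{-1/12}$, the right-hand side is at most $\sqrt{\sigma_n}/300$ once $n$ exceeds an absolute constant $N$. Both distances then lie between $\sqrt{\sigma_n}/300$ and $2\sqrt{\sigma_n}$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

We have $F(x)=\int_0^{\sqrt{x_+}}\sqrt{2/\pi}\,e^{-z^2/2}\,dz$. The integrand is at least $1/3$ on $[0,1]$ and at most $1$ everywhere. Together with $|\sqrt{x_+}-\sqrt{y_+}|\le|x-y|^{1/2}$, this proves (i). For (ii), condition on $(A,B)$, and apply (i) and Jensen's inequality. For every $t\in\R$,
\begin{align*}
\big|\P(A+G^2\le t)-\P(B+G^2\le t)\big|
&=\big|\E[F(t-A)-F(t-B)]\big|\\
&\le\E|A-B|^{1/2}\le\big(\E(A-B)^2\big)^{1/4}\;.
\end{align*}
This proves the lemma, and the proof of Theorem~\ref{thm:main} is complete. \qed

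\subsection{The example of Huang and Orbanz}

In this subsection we use the data and kernels of \cite[Section 2]{HO}, which can be written as follows. Fix $\sigma_0>0$, put $\lambda\coloneqq\sigma_0^{2\nu/(\nu-2)}$ and $h\coloneqq(12\lambda)^{-1/2}$, and let $n>\max\{3\lambda,1\}$. The scale is now $\sigma_n=\sigma_0n^{-\frac{\nu-2}{2\nu}}<1$, and
\[
Y_i=\Big(\sigma_n\big(h\sqrt n\,J_i+\xi_i/\sqrt2\big)\,,\;\eta_i\Big)\;.
\]
Here $\xi_i\sim\cN(0,1)$, the variable $J_i$ equals $-1$, $0$, $2$ with probabilities $2\lambda/n$, $1-3\lambda/n$, $\lambda/n$, and all variables are independent. The vectors $X_i$ and the map $\phi$ are any for which $\phi(X_i)=Y_i$. The kernel $k_v$ is as before. With $\theta\coloneqq1-1/n$, the other kernel is
\[
k_u(x,x')=\frac{\phi_1(x)+\phi_1(x')}{2\sqrt{n-1}}+\sqrt\theta\,\phi_2(x)\phi_2(x')\;.
\]

\begin{proposition}\label{prop:original}
For every $\nu\in(2,3]$ and $\sigma_0>0$, this example satisfies both two-sided bounds of Theorem~\ref{thm:main}, with $c$, $C$ and $N$ depending on $\nu$ and $\sigma_0$.
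\end{proposition}

\begin{proof}
The computation behind \eqref{eq:repr} now gives $V=L+G^2$ and $U=L+\theta(G^2-S^2)$, where
\[
L=\sigma_n\Big(h\sum\nolimits_iJ_i+\xi'/\sqrt2\Big)\;,\qquad \xi'\coloneqq n^{-1/2}\sum\nolimits_i\xi_i\sim\cN(0,1)\;.
\]
Since $\E J_i=0$ and $\E J_i^2=6\lambda/n$, we still have $\E L^2=\sigma_n^2$, so \eqref{eq:upper} holds unchanged.

In place of \eqref{eq:lower}, we use that a Poisson tail is heavier than a Gaussian one. Fix an integer $m$ with $s\coloneqq hm-1\ge1$, and let $n\ge m$. Suppose that $m$ of the $J_i$ equal $-1$ and the rest vanish, that $\xi'\le0$, and that $G^2\le\sigma_n$. Then $V\le-s\sigma_n$. By Lemma~\ref{lem:smooth}(i),
\[
\P(V\le-s\sigma_n)\;\ge\;\binom nm\Big(\frac{2\lambda}n\Big)^m\Big(1-\frac{3\lambda}n\Big)^{n-m}\,\frac{\sqrt{\sigma_n}}6\;.
\]
On the other hand, $F(\sigma_nx)\le\sqrt{\sigma_nx_+}\le\sqrt{\sigma_n}\,e^{sx}$ for all $x\in\R$, so
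\[
\P(W\le-s\sigma_n)\;=\;\E F\big(\sigma_n(-s-\xi)\big)\;\le\;\sqrt{\sigma_n}\;\E e^{s(-s-\xi)}\;=\;\sqrt{\sigma_n}\,e^{-s^2/2}\;.
\]
Subtracting gives
\[
\liminf_{n\to\infty}\frac{\Delta(V,W)}{\sqrt{\sigma_n}}\;\ge\;\frac{e^{-3\lambda}(2\lambda)^m}{6\,m!}-e^{-(hm-1)^2/2}\;,
\]
and the right-hand side is positive for large $m$, because $\log m!\le m\log m$.

It remains to replace \eqref{eq:transfer}. The function $F$ is concave on $[0,\infty)$ and $F(0)=0$, so $\theta F(x/\theta)\le F(x)\le F(x/\theta)$. Hence $\Delta(\theta G^2,G^2)\le1-\theta=1/n$. Adding the independent variable $A\coloneqq L+1-\theta S^2$ to both arguments cannot increase this distance. Since $U+1=A+\theta G^2$ and $\E(A-L)^2=(2n-1)/n^2$ by Fact~\ref{fact:student}, Lemma~\ref{lem:smooth}(ii) gives
\[
\Delta(U+1,V)\;\le\;\frac1n+\Delta(A+G^2,\,L+G^2)\;\le\;\frac1n+\Big(\frac2n\Big)^{1/4}\;=\;o(\sqrt{\sigma_n})\;.
\]
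The bounds for $V$ thus carry over to $U$ by the triangle inequality.
\end{proof}

\end{document}
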